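# Unbiased and higher order efficient estimation of the global intensity of a cyclic Poisson process with known period and linear trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson process is observed once, in a growing window. Its intensity is an unknown periodic function of known period plus a linear trend of unknown positive slope. Assuming only local integrability, we construct an exactly unbiased estimator of the global intensity and show that no unbiased estimator improves on the first two terms of its variance. The second term is given by an integral of the digamma function and is always smaller than that of Mangku's bias corrected estimator. On small Sobolev neighbourhoods of a positive continuous cyclic component, we find the third term of the minimax variance of unbiased estimators, with its exact constant. On compact classes of positive intensities in which the global intensity and the slope range over intervals, we find the second order minimax risk among all estimators.

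*Mathematics Subject Classification:* 60G55, 62G05, 62G20.

*Keywords and Phrases:* cyclic Poisson process, global intensity, linear trend, unbiased estimation, second order efficiency, Pinsker constant.

## 1. INTRODUCTION

Consider a Poisson process $X$ on $[0,\infty)$ with intensity
$$\lambda(s)=\lambda_c(s)+as\ge 0. \tag{1.1}$$
The function $\lambda_c$ is locally integrable with known period $\tau$, and $a>0$. Both $\lambda_c$ and $a$ are unknown. From one realization in $W_n=[0,|W_n|]$, where $|W_n|\to\infty$, we wish to estimate the global intensity
$$\theta=\frac1\tau\int_0^\tau\lambda_c(s)\,ds .$$
An estimator is called *unbiased* if its mean is $\theta$ for every pair $(\lambda_c,a)$ in this model.

Let $\psi$ be the digamma function, with $\psi(0)=-\infty$, and put
$$L=\ln\frac{|W_n|}{\tau},\qquad b(x)=\frac{\lambda(\tau x)}{a\tau}\ \ (0\le x<1),\qquad \bar b=\int_0^1 b=\frac{\theta}{a\tau}+\frac12,\qquad \Psi=\int_0^1\psi(b(x))\,dx .$$
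We have $-\infty\le\Psi\le\psi(\bar b)$, and $\Psi$ is finite if $\lambda$ is bounded away from zero.

The closest earlier work is Mangku [11]. His Theorem 2.3 gives an estimator with bias $O(1/L)$ and variance $a/L+O(L^{-2})$. His Theorem 3.2 gives a corrected estimator $\hat\theta_{n,b}$ with bias $o(1/L)$ and
$$\operatorname{Var}\hat\theta_{n,b}=\frac aL+\frac{a}{L^2}\Big(2-\gamma+\frac{\pi^2}{6}\bar b\Big)+o(L^{-2}), \tag{1.2}$$
where $\gamma$ is Euler's constant. Helmers and Mangku [9] use this estimator when estimating $\lambda_c$. Since $L$ grows slowly, terms beyond the first matter even for long windows. No lower bound is given in [11], and we know of no later improvement of (1.2).

We show that, for finite $\Psi$, the best variance of an unbiased estimator is
$$V_n=\frac aL+\frac{a(2+\Psi)}{L^2} \tag{1.3}$$
up to $o(L^{-2})$, and that one estimator attains it at all such $(\lambda_c,a)$. We then determine the next term, locally over Sobolev classes. Finally we determine, over compact classes, how much can be gained by allowing bias.

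Several of our tools are borrowed.

- Estimating weights independently of the quantities they multiply is a classical way to retain unbiasedness (Graybill and Deal [8]).
- The filter and prior used for the third term come from Pinsker [13]. Their use on subintervals follows Nussbaum [12] and Golubev and Nussbaum [7].
- Pinsker-type constants occur in higher order risk terms for other semiparametric models [2, 3, 6], and for the mean function of a periodic Poisson process without trend [4].
- The trigonometric prior and correction used for biased estimators are those of Bickel [1] and Levit [10].

Section 2 contains the estimator and the results on unbiased estimation. Section 3 compares them with [11] and treats biased estimators. All proofs are in Section 4.

## 2. THE ESTIMATOR AND MAIN RESULTS

Taking the period as the unit of time replaces $(\theta,a)$ by $(\tau\theta,\tau^2a)$ and leaves $b$ and $L$ unchanged. So from now on $\tau=1$. We also take $|W_n|=N$ to be an integer. For a general window, discard the incomplete cycle in upper bounds and complete it in lower bounds. This changes $L$ by $O(1/N)$, which affects none of our theorems. Integrals without limits are over $[0,1)$ unless stated otherwise.

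The cycles $X_k=X(k+\cdot)$, $0\le k<N$, are independent Poisson processes on $[0,1)$ with intensities $a(b+k)$, and $\theta=a(\bar b-\frac12)$. Let $m=\lceil L\rceil$ and $M=\lceil N^{1-1/\ln L}\rceil$, and form the blocks
$$B_1=\{0,\dots,m-1\},\qquad B_2=\{m,\dots,M-1\},\qquad B_3=\{M,\dots,N-1\}.$$
We assume $N$ so large that $\ln L>1$ and that $B_2$ and $B_3$ each have at least two elements. Put $s_j=\sum_{B_2}k^j$ and $h_j=\sum_{B_3}k^j$. Weighted least squares on $B_2$ gives the following estimators of $a$ and of $a\int\phi b$, for bounded $\phi$:
$$\hat a=\sum_{k\in B_2}\frac{s_{-1}-s_0/k}{s_{-1}s_1-s_0^2}\,X_k([0,1)),\qquad 
\hat\mu(\phi)=\sum_{k\in B_2}\frac{s_1/k-s_0}{s_{-1}s_1-s_0^2}\int\phi\,dX_k. \tag{2.1}$$

A *pilot* is a jointly measurable function $\hat b(x)$ of $x$ and $(X_k)_{k\in B_2}$ with values in $[1/\ln L,\ln L]$. Write $[y]$ for the point of this interval nearest to $y$. The *histogram pilot* divides $[0,1)$ into $q=\lceil\sqrt L\,\rceil$ equal intervals $I$ and sets
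$$\hat b(x)=\left[\frac{q\,\hat\mu(1_I)}{\max(\hat a,1/L)}\right],\qquad x\in I. \tag{2.2}$$

Given a pilot, let $p_k(x)=1/(k+\hat b(x))$ for $k\in B_1$, and $p_k(x)=1/k$ for $k\in B_2\cup B_3$. Define
$$d(x)=L-\sum_kp_k(x),\qquad c=\frac{L/2+\sum_kk\int p_k+(h_0/h_{-1})\int d}{h_1-h_0^2/h_{-1}},\qquad r(x)=\frac{d(x)+ch_0}{h_{-1}} .$$
The denominators here and in (2.1) are positive by the Cauchy–Schwarz inequality. Our estimator is
$$\hat\theta_n=\sum_{k=0}^{N-1}\int w_k\,dX_k,\qquad w_k(x)=\frac1L\Big\{p_k(x)+\Big(\frac{r(x)}k-c\Big)1(k\in B_3)\Big\}. \tag{2.3}$$

The reasoning that leads to (2.3) is as follows. With non-random weights, such a statistic is unbiased if
$$\sum_kw_k(x)=1\ \text{ for all }x,\qquad \sum_kk\int w_k=-\frac12 . \tag{2.4}$$
Its variance is $a\sum_k\int(b+k)w_k^2$, which suggests weights nearly proportional to $1/(b+k)$. These differ appreciably from $1/k$ only in the earliest cycles. We therefore learn $b$ from $B_2$ and use it in $B_1$. The terms $r$ and $c$ are chosen so that $B_3$ restores (2.4) exactly, for every outcome.

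For $y>0$ let $T(y,z)=\psi(y)+(z-y)\psi'(y)$. By concavity, $T(y,z)\ge\psi(z)$.

**Lemma 2.1.** *For every pilot and every intensity (1.1), $E\hat\theta_n=\theta$ and*
$$\frac{L^2}{a}\operatorname{Var}\hat\theta_n=L+2+E\int T(\hat b,b)+O\Big(\frac{\bar b+\ln^3L}{L}\Big), \tag{2.5}$$
*with an absolute constant in the remainder.*

**Theorem 2.2.** *Let $\lambda$ be any intensity (1.1).*

*(i) With the histogram pilot, $\hat\theta_n$ is unbiased, $\sqrt L(\hat\theta_n-\theta)$ converges in law to $\mathcal N(0,a)$, and*
$$L^2\big(\operatorname{Var}\hat\theta_n-a/L\big)\to a(2+\Psi)\in[-\infty,\infty). \tag{2.6}$$

*(ii) Every sequence of unbiased estimators $\tilde\theta_n$ satisfies*
$$\liminf_{n\to\infty}L^2\big(\operatorname{Var}\tilde\theta_n-a/L\big)\ge a(2+\Psi).$$

The next term depends on smoothness. Fix a positive continuous function $\lambda_0$ of period 1, numbers $a_0,Q>0$, and an integer $\beta\ge1$. Let $\mathcal G_\delta$ consist of the functions $g$ in the periodic Sobolev space $H^\beta$ with
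$$\int (g^{(\beta)})^2\le Q,\qquad \sup|g|\le\delta .$$
For small $\delta>0$ put
$$R_n(\delta)=\inf_{\tilde\theta\text{ unbiased}}\ \sup\big\{\operatorname{Var}\tilde\theta-V_n:\ \lambda_c-\lambda_0\in\mathcal G_\delta,\ |a-a_0|\le\delta\big\},$$
where $V_n$ is evaluated at $(\lambda_c,a)$. Finally let
$$\kappa=\frac{2\beta}{2\beta+1},\qquad b_0(x)=x+\frac{\lambda_0(x)}{a_0},\qquad \rho(x)=\sum_{k=0}^\infty\frac1{(k+b_0(x))^3}.$$

**Theorem 2.3.** *As $\delta\downarrow0$, both $\liminf_nL^{2+\kappa}R_n(\delta)$ and $\limsup_nL^{2+\kappa}R_n(\delta)$ converge to*
$$P(\rho)=\Big(\frac{(2\beta+1)Q}{a_0}\Big)^{1-\kappa}\Big(\frac{\beta}{\pi(\beta+1)}\int\rho^{1/\kappa}\Big)^{\kappa}. \tag{2.7}$$
*The upper bound is achieved by estimators (2.3), with pilots that depend on the class.*

## 3. COMPARISONS AND THE ROLE OF BIAS

Since $\psi(z)\le T(1,z)=-\gamma+\frac{\pi^2}6(z-1)$, we have
$$\Big(2-\gamma+\frac{\pi^2}{6}\bar b\Big)-(2+\Psi)\ge\frac{\pi^2}{6}. \tag{3.1}$$
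Thus (1.2) is improved at every intensity. Moreover, its second order coefficient grows linearly in $\bar b$, whereas the optimal one grows at most logarithmically.

The uncorrected estimator of [11] is improved too. It equals $(1+c_n/L)\hat\theta_{n,b}$ plus $c_n'/L$ times the slope estimator of [11], with bounded non-random $c_n,c_n'$. Substituting our $\hat\theta_n$ for $\hat\theta_{n,b}$ changes the bias by $o(1/L)$. By (3.1), it lowers the mean squared error by at least $(a\pi^2/6+o(1))/L^2$.

**Example 3.1.** The examples of [11] have $\tau=5$ and $a=0.05$ in the original time unit. Using $\Psi\le\psi(\bar b)$, we obtain these coefficients of $a/L^2$.

| $\theta$ | in (1.2) | in (1.3) |
|---|---|---|
| 1.2661 | 10.58 | less than 3.63 |
| 2.5322 | 18.91 | less than 4.32 |
| 5.0644 | 35.57 | less than 5.01 |

We now admit arbitrary estimators. Let $\mathcal F$ be a nonempty compact subset of $L^1[0,1)$ whose members have integral zero. Let $0<a_1<a_2$ and $\Delta=\theta_2-\theta_1>0$, and suppose that the functions $\theta_1+f$, $f\in\mathcal F$, have a common positive lower bound. Extending each $f$ periodically, put
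$$\Theta=\{(\lambda_c,a):\ \lambda_c=\theta+f,\ \ \theta_1\le\theta\le\theta_2,\ \ f\in\mathcal F,\ \ a_1\le a\le a_2\}.$$

**Theorem 3.2.** *(i) With the infimum taken over all estimators,*
$$\lim_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_\Theta\ \frac{L^2}{a^2}\big\{E(\tilde\theta-\theta)^2-V_n\big\}=-\frac{4\pi^2}{\Delta^2}.$$

*(ii) If $\sup_\Theta|E\tilde\theta_n-\theta|=o(1/L)$, then*
$$\liminf_{n\to\infty}\ \sup_\Theta L^2\big\{E(\tilde\theta_n-\theta)^2-V_n\big\}\ge0 .$$
*For $\hat\theta_n$ with the histogram pilot, this supremum tends to zero.*

So $V_n$ remains optimal under the bias condition of [11], imposed uniformly. The uniform gain from a larger bias vanishes as the range of $\theta$ widens.

**Remark 3.3.** Unbiasedness is exact, but the other assertions are asymptotic in $L$. Example 3.1 compares coefficients, not variances at a given window size, and the block lengths have not been tuned for short windows.

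## 4. PROOFS

Write $\tilde X_k$ for $X_k$ minus its mean measure. We use the identity $\sum_{k=0}^{j-1}(k+y)^{-1}=\psi(j+y)-\psi(y)$ and its derivatives.

The coefficients of $\hat a$ in (2.1) have sum 0, and sum 1 after multiplication by $k$. For $\hat\mu$ these sums are 1 and 0. Hence $E\hat a=a$ and $E\hat\mu(\phi)=a\int\phi b$. The sums of $k$ times the squared coefficients are, respectively,
$$\frac{s_{-1}}{s_{-1}s_1-s_0^2}\sim\frac2{M^2},\qquad \frac{s_1}{s_{-1}s_1-s_0^2}\sim\frac1L,$$
because $s_{-1}\sim L$, $s_0\sim M$ and $s_1\sim M^2/2$. On $B_2$ we have $b+k\le k(1+b/m)$. Therefore
$$\operatorname{Var}\hat a=O\Big(\frac{a(1+\bar b)}N\Big),\qquad \operatorname{Var}\hat\mu(\phi)\le(1+o(1))\frac aL\int\phi^2\Big(1+\frac bm\Big), \tag{4.1}$$
where the $o(1)$ depends only on $N$.

### Proof of Lemma 2.1

Substituting the definitions of $r$ and $c$ gives (2.4). Hence $\sum_k\int w_k\,a(b+k)=\theta$ for every outcome, and
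$$\hat\theta_n-\theta=Y+\sum_{k\in B_1\cup B_3}\int w_k\,d\tilde X_k,\qquad Y=\frac1L\sum_{k\in B_2}\frac{\tilde X_k([0,1))}{k}. \tag{4.2}$$
Given the cycles in $B_2$, the weights are fixed and bounded, so the sum over $B_1\cup B_3$ is conditionally centred. It follows that $E\hat\theta_n=\theta$ and
$$\operatorname{Var}\hat\theta_n=aE\int\sum_k(b+k)w_k^2. \tag{4.3}$$

The estimates below hold for all outcomes and all $x$, with absolute constants. First,
$$d=\psi(\hat b)+\{L-\psi(N)\}-\{\psi(m+\hat b)-\psi(m)\}=\psi(\hat b)+O\Big(\frac{\ln L}L\Big),\qquad \sum_{B_1}p_k^2=\psi'(\hat b)+O\Big(\frac1L\Big). \tag{4.4}$$
In particular $d=O(\ln L)$. Next,
$$h_{-1}\sim \frac{L}{\ln L},\quad h_0=N(1+O(L^{-1})),\quad h_1=\frac{N^2}2(1+O(L^{-1})),\quad \sum_kk\int p_k=N+O(L).$$
With $\eta=(\ln L)^2/L$, this gives $c=(2+O(\eta))/N$ and $r=O(\eta)$. Thus $e_k=r/k-c$ satisfies
$$\sum_{B_3}e_k=d,\qquad \sum_{B_3}ke_k^2=r^2h_{-1}-2rch_0+c^2h_1=2+O\Big(\frac{\ln^3L}L\Big).$$
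Also $Lw_k=O(1/k)$ for $k\ge m$, while $(b+k)p_k^2=p_k+(b-\hat b)p_k^2$ for $k\in B_1$. Consequently
$$\begin{aligned}L^2\sum_k(b+k)w_k^2&=\sum_kp_k+(b-\hat b)\sum_{B_1}p_k^2+2\sum_{B_3}e_k+\sum_{B_3}ke_k^2+O(b/m)\\&=L+2+d+(b-\hat b)\sum_{B_1}p_k^2+O\Big(\frac{b+\ln^3L}L\Big).\end{aligned}$$
Now (4.3) and (4.4) give (2.5). ∎

### Proof of Theorem 2.2

**Part (i).** Let $b_q$ be the function obtained by averaging $b$ over each histogram interval. Then $b_q\le q\bar b$ and $\|b_q-b\|_1\to0$. For $x\in I$, the variable $q\hat\mu(1_I)$ has mean $ab_q(x)$ and, by (4.1), variance $O(q/L)$. The event $|\hat a-a|>1/L$ has probability $O(L^2/N)$. Outside it, for large $n$,
$$|\hat b(x)-[b_q(x)]|\le\frac2a\Big(|q\hat\mu(1_I)-ab_q(x)|+\frac{b_q(x)}L\Big).$$
Hence $\sup_xE|\hat b(x)-[b_q(x)]|=O(L^{-1/4})$.

For $y\in[1/\ln L,\ln L]$ we have $|\partial_yT(y,z)|=|(z-y)\psi''(y)|\le C(1+z)\ln^4L$. Since $T$ is affine in $z$,
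$$E\int T(\hat b,b)=\int T([b_q],b)+o(1)=\int T([b_q],b_q)+o(1).$$
Fix $\varepsilon>0$. Considering $z$ below, inside and above the truncation interval, we see that for large $n$
$$T([z],z)\le\psi(z\vee\varepsilon)+z\psi'(\ln L)\qquad(z\ge0).$$
Therefore
$$\Psi\le E\int T(\hat b,b)\le\int\psi(b\vee\varepsilon)+\psi'(\varepsilon)\|b_q-b\|_1+o(1). \tag{4.5}$$
Let $n\to\infty$ and then $\varepsilon\downarrow0$. Monotone convergence and Lemma 2.1 prove (2.6).

In (4.2), $\sqrt L\,Y$ is a compensated Poisson sum whose jumps tend uniformly to zero and whose variance tends to $a$. So it converges in law to $\mathcal N(0,a)$ and has bounded fourth moments. The two terms in (4.2) are uncorrelated, and $\operatorname{Var}\hat\theta_n\le a/L+O(L^{-2})$. Thus
$$L\,E(\hat\theta_n-\theta-Y)^2\to0,\qquad L^2EY^4=O(1). \tag{4.6}$$
This proves asymptotic normality.

For later use, note that (2.6) and (4.6) hold uniformly on the set $\Theta$ of Section 3. Indeed, on $\Theta$ the quantities $a$, $1/a$ and $\bar b$ are bounded, and $b\ge\varepsilon$ for a fixed $\varepsilon>0$. Also $\|b_q-b\|_1\to0$ uniformly on compact subsets of $L^1$, because averaging is a contraction.

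**Part (ii).** We may assume that $\Psi>-\infty$, so that $b>0$ a.e., and that $\tilde\theta=\tilde\theta_n$ has finite variance. Put
$$J=\sum_{k<N}\frac1{b+k},\quad G=\int\frac1J,\quad c^*=\frac2{NL},\quad w_k^*=\frac{1/J-c^*k}{b+k},\quad S=\sum_k\int w_k^*\,d\tilde X_k .$$
We have $|w_k^*|\le1$ and $1/J\le b$. For $|t|<1$, the intensities
$$a(b+k)(1+tw_k^*)=a(b+t/J)+a(1-tc^*)k$$
therefore belong to the model. Their global intensity is $\theta+ta(G+c^*/2)$.

Let $Z_t$ be their likelihood ratio with respect to $t=0$, and let $\sigma^2=\operatorname{Var}S$. The Poisson exponential formula gives $EZ_t^2=e^{t^2\sigma^2}$ and $EZ_tS=t\sigma^2$. Hence $E(Z_t-1-tS)^2=O(t^4)$, and we may differentiate $E(\tilde\theta Z_t)$ at zero. Unbiasedness yields
$$\operatorname{Cov}(\tilde\theta,S)=a(G+c^*/2)\ge aG.$$
From $\sum_k k/(b+k)=N-bJ$ and $\sum_k k^2/(b+k)\le N^2/2$ we get
$$\sigma^2/a\le G-4G/L+2c^*\bar b+2/L^2.$$
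Finally, $1/J\ge2/L-J/L^2$ and $J=\psi(N+b)-\psi(b)\le L+b/N-\psi(b)$, so
$$G\ge 1/L+(\Psi-\bar b/N)/L^2 .$$
Insert these bounds in $\operatorname{Var}\tilde\theta=2\operatorname{Cov}(\tilde\theta,S)-\sigma^2+\operatorname{Var}(\tilde\theta-S)$. With an absolute constant $C$, we obtain
$$\operatorname{Var}\tilde\theta\ge V_n+\operatorname{Var}(\tilde\theta-S)-Ca(|\Psi|+\bar b)L^{-3}. \tag{4.7}$$
This proves (ii). ∎

The remaining lower bounds use the van Trees inequality [5] in the following form. Suppose that a Poisson intensity on a bounded window is bounded away from zero and is affine in a parameter $z$, with bounded derivative, as $z$ ranges over a compact interval. Let $S_z$ be the score. Its variance $\mathcal I(z)$ is the integral of $(\partial_z\lambda)^2/\lambda$ over the window. Give $z$ a $C^1$ density $v$ that vanishes at the end points and has finite information $\mathcal I_v=E(v'(z)/v(z))^2$. For any estimator $\tilde z$ of finite Bayes risk, integration by parts and then the Cauchy–Schwarz inequality give
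$$E\Big\{(\tilde z-z)\Big(S_z+\frac{v'(z)}{v(z)}\Big)\Big\}=1,\qquad E(\tilde z-z)^2\ge\frac1{E\mathcal I(z)+\mathcal I_v}. \tag{4.8}$$

### Proof of Theorem 2.3

Here $\delta$ is small and fixed, and inequalities hold for large $n$, uniformly over the class. Constants denoted by $C$ do not depend on $n$ or $\delta$.

**Step 1: bases and filters.** Divide $[0,1)$ into $K$ equal intervals $I_i$. Let $u$ be a step function with value $u_i>0$ on $I_i$, and define $P(u)$ by (2.7).

The form $\int_{I_i}(g^{(\beta)})^2$, with either domain $H^\beta(I_i)$ or domain $H_0^\beta(I_i)$, has an $L^2$-orthonormal eigenbasis $(\phi_{ij})_{j\ge1}$. We extend these functions by zero and denote the ordered eigenvalues by $\nu_j^2$. In both cases $\nu_j\sim(\pi Kj)^\beta$. This follows from the min–max principle, since the periodic domain lies between the two with finite codimensions and has eigenvalues $(2\pi K\lfloor j/2\rfloor)^{2\beta}$.

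Define $A$, $t$ and $\ell_{ij}$ by
$$A=\frac{\beta}{\pi(\beta+1)}\int u^{1/\kappa},\qquad t^{2+1/\beta}=\frac{a_0A}{(2\beta+1)QL},\qquad \ell_{ij}=\Big(1-\frac{t\nu_j}{\sqrt{u_i}}\Big)_+ .$$
For each $i$, the number of positive $\ell_{ij}$ is asymptotic to $(\sqrt{u_i}/t)^{1/\beta}/(\pi K)$. Riemann sums for $\int(1-y^\beta)\,dy$ and $\int y^\beta(1-y^\beta)\,dy$ give $\sum u_i\ell_{ij}\sim At^{-1/\beta}$ and $\sum u_i\ell_{ij}(1-\ell_{ij})\sim At^{-1/\beta}/(2\beta+1)$. Equivalently,
$$\frac1L\sum_{i,j}u_i\ell_{ij}\sim P(u)L^{-\kappa},\qquad \frac{a_0}L\sum_{i,j}u_i\ell_{ij}(1-\ell_{ij})\sim t^2Q. \tag{4.9}$$

**Step 2: the upper bound.** Take $u\ge\rho$ and the bases for $H^\beta(I_i)$. Write $g=\lambda_c-\lambda_0$ and $g_{ij}=\int g\phi_{ij}$, so that $\sum\nu_j^2g_{ij}^2\le Q$. By (4.1),
$$\hat g_{ij}=\hat\mu(\phi_{ij})-\int(\lambda_0(x)+\hat ax)\phi_{ij}(x)\,dx$$
has mean $g_{ij}$ and variance at most $(1+C\delta)a_0/L$, uniformly in $i,j$. Let $\hat g=\sum\ell_{ij}\hat g_{ij}\phi_{ij}$. Since $u_i(1-\ell_{ij})^2\le t^2\nu_j^2$, (4.9) gives
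$$E\int u(\hat g-g)^2\le t^2Q+(1+C\delta)\frac{a_0}L\sum u_i\ell_{ij}^2\le(1+C\delta)a_0P(u)L^{-\kappa}.$$

Truncate $\hat g$ to $[-\delta,\delta]$ and $\hat a$ to $[a_0-\delta,a_0+\delta]$, obtaining $g^\circ$ and $a^\circ$. Then $\hat b=x+(\lambda_0+g^\circ)/a^\circ$ is a pilot for large $n$, and
$$|\hat b-b|\le|\hat g-g|/a+C|\hat a-a|.$$
Both $\hat b$ and $b$ lie within $C\delta$ of $b_0$, and $\rho=-\psi''(b_0)/2$. Taylor's formula gives
$$T(\hat b,b)-\psi(b)\le(1+C\delta)\rho\,(\hat b-b)^2 .$$
By Lemma 2.1 and (4.1), $\limsup_nL^{2+\kappa}R_n(\delta)\le(1+C\delta)P(u)$. Let $\delta\downarrow0$, and then let $u$ tend uniformly to $\rho$.

**Step 3: an unbiased estimator of $\theta$ yields an estimator of $g$.** Fix $a=a_0$ and an integer $k_0\ge1$, on which $C$ may now depend. Put $\rho_0=\sum_{k<k_0}(k+b_0)^{-3}$ and take $0<u\le\rho_0$. Let $\tilde\theta$ be unbiased. We may assume that its variance is finite for all $g\in\mathcal G_\delta$.

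Regard $X'=(X_k)_{k<k_0}$ as one Poisson process on $D=\{0,\dots,k_0-1\}\times[0,1)$. Its intensity is $\Lambda_g=a_0(b_0+k)+g$. Denote its law and expectation by $P_g'$ and $E_g'$. For $\phi$ in $\mathcal H=L^2(D,\Lambda_0)$, put $\zeta(\phi)=\int_D\phi\,dX'-\int_D\phi\Lambda_0$.

By the formula for Poisson densities, the measure $(dP_0'/dP_g')\,dP_0'$ is $\exp\int_D(g^2/\Lambda_g)$ times the Poisson law with intensity $\Lambda_0^2/\Lambda_g$. Hence
$$E_0'\Big\{\zeta(\phi)^2\frac{dP_0'}{dP_g'}\Big\}=e^{\int_Dg^2/\Lambda_g}\Big\{\int_D\frac{\phi^2\Lambda_0^2}{\Lambda_g}+\Big(\int_D\frac{\phi\Lambda_0g}{\Lambda_g}\Big)^2\Big\}\le(1+C\delta)\|\phi\|_{\mathcal H}^2 .$$
Let $F\in L^2(P_g')$. By the Cauchy–Schwarz inequality, the functional $\phi\mapsto E_0'\{F\zeta(\phi)\}$ is bounded, and its representer $\Pi F\in\mathcal H$ satisfies
$$\|\Pi F\|_{\mathcal H}^2\le(1+C\delta)E_g'F^2. \tag{4.10}$$
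The definition of $\Pi$ does not involve $g$. Moreover $\Pi1=0$, and $\Pi\int_Dw\,dX'=w$ for bounded $w$.

Let $X''$ denote the remaining cycles and put $U=\Pi\tilde\theta(\cdot,X'')$. This is a statistic. It is defined almost surely under every $g\in\mathcal G_\delta$, since the laws of $X''$ are equivalent. Apply (4.10) to $\tilde\theta-\theta-S$ with $X''$ fixed, and then average over $X''$:
$$E\|U-w^*\|_{\mathcal H}^2\le(1+C\delta)\operatorname{Var}(\tilde\theta-S). \tag{4.11}$$
Here $J=L+O(1)$, so $Lw_k^*=(b+k)^{-1}+O(1/L)$ for $k<k_0$, where $b=b_0+g/a_0$.

Let $\tilde g_k(x)$ be the $y\in[-\delta,\delta]$ for which $(b_0(x)+k+y/a_0)^{-1}$ is nearest to $LU_k(x)$. Projection on an interval does not increase distances to its points, so
$$\Big|LU_k-\frac1{b+k}\Big|\ge(1-C\delta)\frac{|\tilde g_k-g|}{a_0(b_0+k)^2}.$$
Define the estimator $\tilde g=\rho_0^{-1}\sum_{k<k_0}(b_0+k)^{-3}\tilde g_k$, which satisfies $|\tilde g|\le\delta$. Jensen's inequality, (4.11), and the bound $(y+z)^2\ge(1-\delta)y^2-z^2/\delta$ give
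$$L^2\operatorname{Var}(\tilde\theta-S)\ge\frac{1-C\delta}{a_0}\,E\int u(\tilde g-g)^2-O(L^{-2}). \tag{4.12}$$
The remainder does not depend on $\tilde\theta$.

**Step 4: the risk of $\tilde g$.** Use the bases for $H_0^\beta(I_i)$, for which every $\nu_j$ is positive. Sums now run over the $O(t^{-1/\beta})$ pairs with $\ell_{ij}>0$. Consider the prior
$$g=\sum\omega_{ij}\xi_{ij}\phi_{ij},\qquad \omega_{ij}^2=\frac{a_0}L\,\frac{\ell_{ij}}{1-\ell_{ij}} .$$
The $\xi_{ij}$ are i.i.d. with a smooth compactly supported density, second moment less than 1, and Fisher information at most $1+\delta$. Such a density is obtained by smoothly cutting off the square root of a centred normal density of variance slightly below 1, and renormalizing.

Each such $g$ belongs to the periodic space $H^\beta$ and vanishes at 0. We have
$$\nu_j^2\omega_{ij}^2=\frac{a_0u_i\ell_{ij}(1-\ell_{ij})}{Lt^2}=O(t^{1/\beta}),$$
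and $\sum\nu_j^2\omega_{ij}^2\to Q$ by (4.9). Since $\sum_j\nu_j^{-2}<\infty$, also $\sum\omega_{ij}^2\to0$. Thus, uniformly on the support of the prior, $\|g\|_2\to0$ and $\|g'\|_2\le\|g^{(\beta)}\|_2=O(1)$. It follows that $\sup g^2\le2\|g\|_2\|g'\|_2\to0$.

Hoeffding's inequality, applied to $\int(g^{(\beta)})^2=\sum\nu_j^2\omega_{ij}^2\xi_{ij}^2$, now shows that $g\notin\mathcal G_\delta$ has prior probability at most $\exp(-c_1t^{-1/\beta})=o(L^{-\kappa})$, for some $c_1>0$.

With the other coefficients fixed, the information about $g_{ij}=\omega_{ij}\xi_{ij}$ in the whole sample is $a_0^{-1}\int\phi_{ij}^2J\le(1+\delta)L/a_0$. By (4.8), the Bayes risk for this coefficient is at least
$$\frac1{(1+\delta)(L/a_0+\omega_{ij}^{-2})}=\frac{a_0\ell_{ij}}{(1+\delta)L}.$$
Sum these bounds with weights $u_i$, using Bessel's inequality and (4.9). The loss is bounded, so the event $g\notin\mathcal G_\delta$ contributes $o(L^{-\kappa})$. Therefore
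$$\sup_{g\in\mathcal G_\delta}E\int u(\tilde g-g)^2\ge\frac{a_0P(u)+o(1)}{1+\delta}\,L^{-\kappa}.$$
With (4.7) and (4.12), this gives $\liminf_nL^{2+\kappa}R_n(\delta)\ge(1-C\delta)P(u)$. Let $\delta\downarrow0$, then $u\to\rho_0$ uniformly, and finally $k_0\to\infty$. ∎

### Proof of Theorem 3.2

**Lower bounds.** Fix $f\in\mathcal F$ and $a_0\in(a_1,a_2)$. For large $n$, the pairs $(\theta+f,a_\theta)$ with $a_\theta=a_0-2\theta/N$ and $\theta\in[\theta_1,\theta_2]$ lie in $\Theta$. The information in this family is
$$\mathcal I(\theta)=\frac1{a_\theta}\int\sum_{k<N}\frac{(1-2(x+k)/N)^2}{b(x)+k}\,dx .$$
Since $b(x)\ge x$ and $b$ is bounded away from zero, we have, uniformly in $\theta$,
$$\int J=L-\Psi+o(1),\qquad \int\sum_k\frac{x+k}{b+k}=N+O(L),\qquad \int\sum_k\frac{(x+k)^2}{b+k}=\frac{N^2}2+O(N).$$
Hence $\mathcal I(\theta)=(L-2-\Psi+o(1))/a_0$.

Take the prior $v(\theta)=(2/\Delta)\sin^2(\pi(\theta-\theta_1)/\Delta)$, for which $\mathcal I_v=4\pi^2/\Delta^2$. Write $E_v$ for the prior mean. By (4.8), every estimator has Bayes risk at least
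$$\frac1{E_v\mathcal I+\mathcal I_v}=E_vV_n-\frac{4\pi^2a_0^2}{\Delta^2L^2}+o(L^{-2}).$$
As $a_\theta\to a_0$ uniformly, this proves the lower bound in (i).

If the bias is uniformly $o(1/L)$, the identity in (4.8) gives $E\{(\tilde\theta_n-\theta)S_\theta\}=1+o(1/L)$. By the Cauchy–Schwarz inequality, the Bayes risk is then at least
$$\frac{1+o(1/L)}{E_v\mathcal I}=E_vV_n+o(L^{-2}).$$
Together with the uniformity of (2.6) on $\Theta$, this proves (ii).

**Upper bound in (i).** Fix $\Delta'>\Delta$. Let $H$ be a compactly supported $C^1$ function with
$$H(y)=-\frac{2\pi}{\Delta'}\tan\frac{\pi(y-(\theta_1+\theta_2)/2)}{\Delta'},\qquad \theta_1\le y\le\theta_2 .$$
On this interval $2H'+H^2=-4\pi^2/\Delta'^2$. With the histogram pilot, set
$$\check\theta_n=\hat\theta_n+\hat aH(\hat\theta_n)/L.$$
By (4.1), replacing $\hat a$ by $a$ here changes the risk by $O(N^{-1/2})$. Since $\hat\theta_n$ is unbiased and $H'$ is bounded and uniformly continuous, (4.6) gives
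$$E\{(\hat\theta_n-\theta)H(\hat\theta_n)\}=E\{(\hat\theta_n-\theta)(H(\hat\theta_n)-H(\theta))\}=\frac{aH'(\theta)+o(1)}L .$$
Also $EH(\hat\theta_n)^2=H(\theta)^2+o(1)$. These estimates are uniform on $\Theta$, so
$$E(\check\theta_n-\theta)^2=V_n+\frac{a^2}{L^2}\big(2H'(\theta)+H(\theta)^2\big)+o(L^{-2})=V_n-\frac{4\pi^2a^2}{\Delta'^2L^2}+o(L^{-2})$$
uniformly on $\Theta$. Letting $\Delta'\downarrow\Delta$ finishes the proof. ∎
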